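# Two Kernel-Tail Thresholds for Local Linear Bandwidth Selection in Normal Random Design

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A bandwidth for regression with correlated errors can be chosen by minimizing the residual sum of squares of a fit whose kernel vanishes at the origin. Simulations have suggested that this remains valid for unbounded designs. We show that the answer depends on the tail of the kernel. The setting is local linear regression with a standard normal design in $d$ dimensions and short-range dependent Gaussian errors. If the kernel decays like $\|u\|^{-s}$, the selector is asymptotically optimal for $d+4<s<2(d+1)^2$. It loses a power of the sample size if $s>2(d+1)^2$ or the tail is Gaussian. For regression functions of superlinear growth, it also loses a power if $d+2<s<d+4$. We find each power exactly. The results include untrimmed leave-one-out cross-validation.

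*Some key words:* Correlated errors; Cross-validation; Kernel tail; Local linear regression; Unbounded design.

## 1. INTRODUCTION

Let $(X_i,Y_i)_{i=1}^n$ take values in $\mathbb R^d\times\mathbb R$, where the $X_i$ are independent with density $f$, and suppose that

$$Y_i=m(X_i)+e_i,\qquad \operatorname{cov}(e_i,e_j\mid X_1,\dots,X_n)=\sigma^2\rho_n(X_i-X_j).\tag{1}$$

The errors have conditional mean zero, and both $m$ and the correlation function $\rho_n$ are unknown.

Building on Kim et al. (2009), De Brabanter et al. (2018) select a bandwidth by minimizing the residual sum of squares for a kernel with $\bar K(0)=0$, and then rescale it for use with the Gaussian kernel. Their theory requires a density that is positive on a compact support. From a simulation with a normal design, they suggest that the method also works for unbounded supports. Liu & Kong (2025) extend the approach to more persistent correlation in several dimensions, again for compact designs. The classical theory of cross-validation likewise excludes sparse regions, through a weight function or a condition on $f$ (Härdle & Marron, 1985; Li & Racine, 2004).

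Sparse regions are known to cause difficulty. Seifert & Gasser (1996) showed that local polynomial estimators can have unbounded variance there. Hall et al. (1997) studied smoothing where the design density vanishes, and Taylor & Einbeck (2013) modified generalized cross-validation to limit the influence of isolated points. Closest in spirit to this article is Hall (1987), who showed that likelihood cross-validation for a density depends on how the tails of the kernel and the density interact.

We determine how the residual criterion depends on the tail exponent of its kernel under a normal design, apart from two boundary values. Only a bounded interval of exponents gives optimality for all the regression functions considered; in one dimension it is $5<s<8$. Inside the interval no trimming or ridging is needed. Above it, the criterion selects the bandwidth appropriate to a dimension larger than $d$, which reaches $2d$ for the kernel recommended by De Brabanter et al. (2018). Their suggestion therefore fails for that kernel, but it holds for an equally simple one given in Section 4.

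## 2. KERNEL SMOOTHER AND ASSUMPTIONS

For a kernel $J$, the local linear estimator $\hat m_{J,h}(x)$ is the value at $x$ of the affine function $\phi$ minimizing $\sum_j\{Y_j-\phi(X_j)\}^2J\{(X_j-x)/h\}$. Write $\mu_2(J)=\int u_1^2J(u)\,du$ and $\nu(J)=\int J^2(u)\,du$. Let $K$ be the standard normal density on $\mathbb R^d$, and put

$$\mathrm{RSS}(h)=\frac1n\sum_{i=1}^n\{Y_i-\hat m_{\bar K,h}(X_i)\}^2,\qquad \mathrm{ASE}(h)=\frac1n\sum_{i=1}^n\{\hat m_{K,h}(X_i)-m(X_i)\}^2 .$$

Let $\hat h_{\rm RSS}$ minimize $\mathrm{RSS}$ over $\mathcal H_n=[n^{-1/(d+2)},n^{-1/(2d+5)}]$. The factor rule gives the final bandwidth

$$\hat h=\left\{\frac{\nu(K)\mu_2(\bar K)^2}{\nu(\bar K)\mu_2(K)^2}\right\}^{1/(d+4)}\hat h_{\rm RSS}.\tag{2}$$

We use the following conditions.

*Assumption 1.* The density $f$ is standard normal on $\mathbb R^d$.

*Assumption 2.* The function $m$ has continuous second derivatives bounded by $Ce^{C\|x\|}$, and $\theta=\int(\Delta m)^2f>0$, where $\Delta$ is the Laplacian.

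*Assumption 3.* Given the design, the errors are jointly Gaussian, $\sigma^2>0$, and $|\rho_n(x)|\le C(1+n^{1/d}\|x\|)^{-d-1}$.

*Assumption 4.* The kernel $\bar K$ is a density with $\bar K(0)=0$ and $\bar K(u)=g(\|u\|)$ for $u\ne0$. For some $a\ge0$, either

$$g(t)\asymp t^a(1+t)^{-s-a},\qquad |tg'(t)|\le Cg(t)\qquad(t>0),$$

with $d+2<s<\infty$, or $g(t)\propto t^a\exp(-t^2)$, in which case we write $s=\infty$.

*Assumption 5.* In some open cone, $|m(x)|/\|x\|\to\infty$ as $\|x\|\to\infty$.

Assumption 5 is needed only when $s<d+4$. Assumption 3 covers independent errors and the exponential correlation model. The example of De Brabanter et al. (2018), $m(x)=0.1e^{-x}+2e^{-x^2}$, satisfies Assumptions 2 and 5, and their kernel has $a=2$ and $s=\infty$. When $a=0$, $\bar K$ is an ordinary kernel with its central value deleted, so $\mathrm{RSS}$ is its leave-one-out cross-validation score.

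## 3. MAIN THEORETICAL RESULTS

We first identify the target. Let $\ell(h)$ be the volume of a ball of radius $\{2\log(nh^d)\}^{1/2}$, and define

$$A_J(h)=\tfrac14\theta\mu_2(J)^2nh^4+\sigma^2\nu(J)\ell(h)h^{-d}.$$

Theorems 1 and 2 are proved in the Supplementary Material.

**THEOREM 1.** *Under Assumptions 1–3, $n\,\mathrm{ASE}(h)=\{1+o_p(1)\}A_K(h)$ uniformly on $\mathcal H_n$.*

Put $\ell_n=\ell(n^{-1/(d+4)})$ and

$$h_J=\left\{\frac{d\sigma^2\nu(J)\ell_n}{\theta\mu_2(J)^2n}\right\}^{1/(d+4)}.$$

We have $\ell(h)\asymp(\log n)^{d/2}$ on $\mathcal H_n$, and $\ell(h)\sim\ell_n$ when $h\asymp h_J$. Hence $A_J(h)/\min A_J\to1$ if and only if $h/h_J\to1$.

**COROLLARY 1.** *Under Assumptions 1–3, any minimizer of $\mathrm{ASE}$ over $\mathcal H_n$ is $h_K\{1+o_p(1)\}$, and the minimum has exact order $\{(\log n)^{d/2}/n\}^{4/(d+4)}$.*

The optimal bandwidth carries a logarithmic factor, so the search cannot be confined to constant multiples of $n^{-1/(d+4)}$.

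For $s>2(d+1)^2$ define

$$\tau=\frac{2d(d+2)}{s-2}\in[0,1),\qquad d_s=\frac{2d}{1+\tau}\in(d,2d],\qquad h_s=n^{-1/(d_s+4)},\qquad B_n=h_s^{-d_s}.$$

For $s<d+4$ define instead $h_s=n^{-1/s}$ and $B_n=h_s^{-d}$. Finally, let $Q(h)=n\,\mathrm{RSS}(h)-\sum_ie_i^2$.

**THEOREM 2.** *Suppose that Assumptions 1–4 hold.*

*(i) If $d+4<s<2(d+1)^2$, then $Q(h)\ge\{1+o_p(1)\}A_{\bar K}(h)$ uniformly on $\mathcal H_n$, and $Q(h_{\bar K})=\{1+o_p(1)\}A_{\bar K}(h_{\bar K})$.*

*(ii) Suppose that $2(d+1)^2<s\le\infty$, or that $s<d+4$ and Assumption 5 holds. For each $\delta>0$ there is $c>0$ such that, for every $\epsilon>0$, with probability tending to one,*

$$Q(h_s)\le n^\epsilon B_n,\qquad \inf\{Q(h):h\in\mathcal H_n,\ |\log(h/h_s)|\ge\delta\log n\}\ge n^cB_n .$$

The main result follows. Write $\mathcal R_n=\mathrm{ASE}(\hat h)/\inf_{h\in\mathcal H_n}\mathrm{ASE}(h)$.

**THEOREM 3.** *Suppose that Assumptions 1–4 hold.*

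*(i) If $d+4<s<2(d+1)^2$, then $\hat h/h_K\to1$ and $\mathcal R_n\to1$ in probability.*

*(ii) If $2(d+1)^2<s\le\infty$, then*

$$\hat h=n^{-1/(d_s+4)+o_p(1)},\qquad \mathcal R_n=n^{4/(d+4)-4/(d_s+4)+o_p(1)}.$$

*(iii) If $d+2<s<d+4$ and Assumption 5 holds, then*

$$\hat h=n^{-1/s+o_p(1)},\qquad \mathcal R_n=n^{d/s-d/(d+4)+o_p(1)}.$$

*Proof.* The bandwidth $\hat h_{\rm RSS}$ minimizes $Q$. In case (i), Theorem 2 gives $A_{\bar K}(\hat h_{\rm RSS})\le\{1+o_p(1)\}A_{\bar K}(h_{\bar K})$. Thus $\hat h_{\rm RSS}/h_{\bar K}\to1$, and $\hat h/h_K\to1$ by (2). In the other cases Theorem 2 gives $\hat h=h_sn^{o_p(1)}$. In all cases $\hat h\in\mathcal H_n$ with probability tending to one, so Theorem 1 and Corollary 1 give $\mathcal R_n$. □

The two thresholds have different causes. With a heavy tail, the centre of the design dominates the fit at about $nh^{s-d}$ outlying points. Their total squared bias exceeds $nh^4$ when $s<d+4$.

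With a light tail, an outlying point may be extrapolated from $d+1$ neighbours that lie almost in a hyperplane. This can amplify the noise by a factor $t$ if all other points are about $t^{2/(s-2)}$ times farther away. Such configurations occur at roughly $h^{-d}t^{-1-\tau}$ points. This tail has a finite second moment when $\tau>1$, that is, when $s<2(d+1)^2$.

## 4. KERNEL AND BANDWIDTH SELECTION IN PRACTICE

The kernel $\bar K(u)\propto\|u\|^2(1+\|u\|^2)^{-(d+7)/2}$ has $s=d+5$, so Theorem 3(i) applies to it in every dimension. For $d=1$ it is

$$\bar K(u)=\frac{16\,u^2}{\pi(1+u^2)^4},\qquad \mu_2(\bar K)=1,\qquad \nu(\bar K)=\frac{9}{8\pi},$$

and the factor in (2) is $(4\pi^{1/2}/9)^{1/5}\approx0.953$.

De Brabanter et al. (2018) compare kernels through $\mu_2\nu^2$, with smaller values preferred. The value is $0.128$ for this kernel and $0.134$ for their $2\pi^{-1/2}u^2\exp(-u^2)$, so the change costs nothing by that measure. Under Assumptions 1–3 their kernel gives $\mathcal R_n=n^{2/15+o_p(1)}$, whereas this one gives $\mathcal R_n\to1$.

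## 5. DISCUSSION

The results are asymptotic, and an exponent as small as $2/15$ is compatible with the good performance reported at $n=500$. Since $\ell_n\to\infty$, short-range correlation affects the optimal bandwidth only at lower order. This explains why the theorems do not distinguish $a=0$ from $a>0$.

We have not settled the boundary values $s=d+4$ and $s=2(d+1)^2$. Nor have we treated higher polynomial degrees, bandwidth matrices or other unbounded designs.

# Supplementary Material

## 1. PRELIMINARIES

Put $L=\log n$. The positive constants $c$ and $C$ may change from line to line, and $x\preceq y$ means $x\le L^Cy$. Inequalities between random quantities hold with probability tending to one. They are uniform in the indices and, unless $h$ is specified, in $h\in\mathcal H_n$. For $J=K$ we set $s=\infty$. When $s=\infty$, terms containing $h^s$ are omitted, since the quantities they bound are smaller than every power of $1/n$.

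Write $\hat m_{J,h}(X_i)=\sum_jW_{ij}Y_j$ and $v_i=\hat m_{J,h}(X_i)-m(X_i)$. Then $v=b+We$, where $b$ is the conditional bias. A set used as a subscript selects rows. For $J=\bar K$,

$$Q(h)=\|v\|^2-2e^Tv .$$

**Reduction to a grid.** We may assume that $\|X_i\|\le2L^{1/2}$, that $|e_i|\le L$, and that every simplex formed by $d+1$ design points has volume at least $n^{-C}$. The last property follows by a union bound, since the absolute determinant of a Gaussian matrix is a product of independent chi variables.

By the Cauchy–Binet formula, a weighted least squares fit is an average of the affine interpolants through $d+1$ observations. The averaging weights are proportional to the squared simplex volume times the product of the kernel weights. Hence $|W_{ij}|+|\partial_hW_{ij}|\le n^C$, and it suffices to prove the theorems on a grid of $n^C$ bandwidths.

**Concentration.** Consider at most $n^C$ functions $\varphi\ge0$, each allowed to depend on one design point. Bernstein's inequality gives, simultaneously for all of them,

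$$\Big|\sum_j\varphi(X_j)-n\int\varphi f\Big|\le L^{-1}n\int\varphi f+CL^2\sup\varphi .\tag{S1}$$

Let $\eta_j=\sum_{l\ne j}|\rho_n(X_j-X_l)|$. Since $n\int|\rho_n|\le C$, inequality (S1) and Markov's inequality give

$$\max_j\eta_j\le CL^2,\qquad \sum_j\frac{\eta_j}{nf(X_j)}=O_p(1).\tag{S2}$$

If $f(X_j)\le n^{-c}$, Assumption 3 gives $E(\eta_j\mid X_j)\le n^{-c'}$ for some $c'>0$. Then $E\{\exp(c'L\eta_j)\mid X_j\}\le C$, so $\eta_j\le C$ for all such $j$.

By (S2), the conditional covariance matrix $\Sigma$ of $e$ has operator norm at most $CL^2$. Gaussian tail bounds, after diagonalization in the quadratic case, give for any $n^C$ design-measurable vectors $y$ and matrices $D$

$$|y^Te|\le L^2\|y\|,\qquad |e^TDe-\operatorname{tr}(D\Sigma)|\le L^4\|D\|_F .\tag{S3}$$

Also, for every matrix $D$,

$$|\operatorname{tr}(D\Sigma D^T)-\sigma^2\|D\|_F^2|\le\sigma^2\sum_j\eta_j\sum_iD_{ij}^2 .\tag{S4}$$

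**The fit at one point.** Fix $x=X_i$ and suppress $i$. Put $z_j=(X_j-x)/h$, $w_j=J(z_j)$ and $\zeta_j=(1,z_j^T)^T$. Define

$$M=\sum_jw_j\zeta_j\zeta_j^T,\qquad G=\sum_jw_jz_jz_j^T,\qquad V=(M^{-1})_{11}=\det G/\det M .$$

Let $\psi$ minimize $\sum_jw_j\psi(z_j)^2$ among affine functions with $\psi(0)=1$. The minimum is $1/V$, and $W_j=Vw_j\psi(z_j)$. Thus $\sum_jW_j^2/w_j=V$, and for any index set $\mathcal A$,

$$\Big(\sum_{\mathcal A}|W_jy_j|\Big)^2\le V\sum_{\mathcal A}w_jy_j^2,\qquad \sum_{\mathcal A}W_j^2\le V\max_{\mathcal A}w_j .\tag{S5}$$

If $\sum_j\lambda_j\zeta_j=(1,0,\dots,0)^T$, then $\sum_j\lambda_j\psi(z_j)=1$, so

$$V\le\sum_j\lambda_j^2/w_j .\tag{S6}$$

The bias is $b_i=\sum_jW_jq_j$, where the first-order Taylor remainders of $m$ at $x$ satisfy $|q_j|\le n^{o(1)}\|X_j-x\|^2$.

**Core and edge.** Call $j$ *near* if $\|X_j-x\|\le1/L$, and *far* otherwise. On the near ball $f/f(x)\to1$ uniformly. Far weights are at most $C(hL)^s$.

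Let $N(x)=nh^df(x)$, $N_i=N(X_i)$ and $N_0=L^3+nh^sL^{s+1}$. The *core* is $\mathcal I=\{i:N_i\ge N_0\}$, and the *edge* $\mathcal E$ is its complement. Edge points, and points near them, have $f\le n^{-c}$.

Suppose that $n^{-C}\le y/(nh^d)\le n^{-c}$. The shell $\{y\le N\le2y\}$ then has radius of order $L^{1/2}$ and thickness of order $L^{-1/2}$. For fixed $\beta<1$, polar coordinates give

$$n\int_{N\le y}N^{-\beta}f\le Ch^{-d}y^{1-\beta}L^{d/2-1}.\tag{S7}$$

Put $U=h^{-d}+nh^{s-d}$. By (S1), (S7) and Markov's inequality on each dyadic range of $h$,

$$|\mathcal E|\preceq U,\qquad \sum_{i\in\mathcal E}\eta_i\le n^{-c}U .\tag{S8}$$

## 2. PROOF OF THEOREM 1

**LEMMA A.** *Let $J=K$ or $J=\bar K$, and let $\ell'\asymp L^{d/2}$ be the volume of $\{N\ge N_0\}$. Then*

$$\|W_{\mathcal I}e\|^2=\{1+o_p(1)\}\sigma^2\nu(J)\ell'h^{-d}.$$

*If $s>d+4$, then $\|b_{\mathcal I}\|^2=O_p(nh^4)$ and $\|v_{\mathcal I}\|^2=\{1+o_p(1)\}A_J(h)$. If $s<d+4$, then $\|b_{\mathcal I}\|^2\le n^{1+o(1)}h^{s-d}$. For $J=\bar K$,*

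$$|e_{\mathcal I}^Tv_{\mathcal I}|\le L^2\|b_{\mathcal I}\|+O_p(h^{-d}).$$

*Proof.* For $i\in\mathcal I$, (S1) shows that the near points contribute $N_i[\operatorname{diag}\{1,\mu_2(J)I_d\}+o(1)]$ to $M$. The far weights sum to $o(N_i)$. Therefore

$$N_i\{1+o(1)\}\{1+\mu_2(J)\|\nabla\psi\|^2\}\le V^{-1}\le\sum_jw_j=N_i\{1+o(1)\}.$$

It follows that $N_iV\to1$ and $\nabla\psi\to0$, so

$$W_{ij}=N_i^{-1}J(z_j)\{1+o(1)(1+\|z_j\|)\}.\tag{S9}$$

By (S5), the far entries of $W_{\mathcal I}$ have bounded Frobenius norm. By (S1) and (S9), the near entries have bounded absolute row and column sums, and their squares in column $j$ sum to at most $C/N_j$. Thus $\|W_{\mathcal I}\|\le C$ and

$$\|W_{\mathcal I}\|_F^2\sim\nu(J)\sum_{\mathcal I}N_i^{-1}\sim\nu(J)\ell'h^{-d}.$$

By (S2), the right side of (S4) is $O_p(h^{-d})$. The first assertion now follows from (S3).

Let $s>d+4$. By (S5), the far parts of the $b_i$ have total square at most $n^{1+o(1)}h^s\sum_{\mathcal I}N_i^{-1}=o(nh^4)$. By (S1) and (S9), the near part of $b_i$ is bounded by $Ch^2e^{C\|X_i\|}$. Uniformly on compact sets it equals $h^2\{\mu_2(J)\Delta m(X_i)/2+o(1)\}$. The law of large numbers gives

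$$\|b_{\mathcal I}\|^2=\{1+o_p(1)\}\theta\mu_2(J)^2nh^4/4 .$$

The cross term $b_{\mathcal I}^TW_{\mathcal I}e$ is negligible by (S3). We may replace $\ell'$ by $\ell(h)$: they are equivalent if $nh^s\le1$, and the squared bias dominates otherwise.

If $s<d+4$, then $\|y\|^{4-s}$ is locally integrable, and (S1) gives $\sum_jw_j\|X_j-x\|^4\preceq nh^s$. Applying (S5) to all of $b_i$ proves the stated bound.

For $J=\bar K$ we have $W_{ii}=0$ and $|W_{ij}|\le C/N_i$. The conditional mean of $e_{\mathcal I}^TW_{\mathcal I}e$ is thus at most $C\sum_i\eta_i/N_i=O_p(h^{-d})$ in absolute value. Now use (S3). □

*Proof of Theorem 1.* By Lemma A, it suffices to show that $\|v_{\mathcal E}\|^2=o_p(L^{d/2}h^{-d})$ for $J=K$.

Inequality (S6) gives $V\le1/K(0)$. Hence (S5) gives $|W_{ij}|\le\exp(-\|z_j\|^2/4)$ and $\sum_jW_{ij}^2\le CV_i$. By (S1), $\|W_{\mathcal E}\|\preceq1$ and $|b_i|\le n^{o(1)}h^2$ on $\mathcal E$. In particular, $\|b_{\mathcal E}\|^2=o(h^{-d})$.

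Partition $\mathbb R^d$ into cubes of side $h$. We have $V_i=\max_\phi\phi(X_i)^2/\sum_jw_j\phi(X_j)^2$ over affine $\phi$. Thus $V_i$ is at most a constant times the ordinary least squares leverage of $X_i$ among the points of its cube. These leverages sum to at most $d+1$ in each cube.

Let $r_0\asymp L^{1/2}$ be the radius of the core. The shell $r_0<\|x\|\le r_0+1$ meets $O(L^{(d-1)/2}h^{-d})$ cubes. The number of points beyond it is at most $L^C(1+e^{-r_0}h^{-d})=o(h^{-d})$. Consequently $\|W_{\mathcal E}\|_F^2=o(L^{d/2}h^{-d})$. Near columns have $\eta_j\le C$ and far entries are negligible, so (S3) and (S4) complete the proof. □

## 3. PROOF OF THEOREM 2

From now on $J=\bar K$. A prime on $M$, $G$, $V$ or $\psi$ means that observation $j$ has been deleted. Define

$$H_j=w_j\det G'/\det M,\qquad P_j=w_j\zeta_j^TM^{-1}\zeta_j .$$

With $p_j=w_j\zeta_j^TM'^{-1}\zeta_j$, the Sherman–Morrison formula gives

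$$W_j=\frac{w_j(M'^{-1}\zeta_j)_1}{1+p_j},\qquad H_j=\frac{w_jV'}{1+p_j},\qquad P_j=\frac{p_j}{1+p_j}.$$

Hence $W_j^2\le P_jH_j$ by the Cauchy–Schwarz inequality. Since $\sum_jP_j=d+1$ and $\det G'\le\det G$,

$$W_j^2\le H_j\le w_jV,\qquad b_i^2+v_i^2\le n^{o(1)}\Big(\sum_j|W_j|\Big)^2\le n^{o(1)}\sum_jH_j .\tag{S10}$$

Block inversion of $M'$ gives the identity

$$\frac1{H_j}=\frac1{w_jV'}+\psi'(z_j)^2+\frac{z_j^TG'^{-1}z_j}{V'}.\tag{S11}$$

Let $\mathcal B$ be the event that, after deleting any two observations, the remaining design points in the unit ball satisfy $\sum\phi(X_l)^2\ge cn\{\phi(0)^2+\|\nabla\phi\|^2\}$ for all affine $\phi$. Its probability tends to one. On $\mathcal B$, for $s<\infty$ and $\|x\|\ge2$,

$$\sum_{l\ne j}w_l\phi(z_l)^2\ge cnh^s\|x\|^{-s-2}\{\phi(0)^2+h^{-2}\|\nabla\phi\|^2\}.\tag{S12}$$

In particular, at edge points,

$$nh^sV\preceq1,\qquad \sum_{\rm far}H_j\preceq1,\qquad \sum_{\rm far}W_j^2\preceq1/n .\tag{S13}$$

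**LEMMA B.** *Let $s<\infty$. Fix $h$, condition on $X_i=x$ with $2\le\|x\|\le2L^{1/2}$, and restrict all expectations to $\mathcal B$. Put $N=N(x)$ and $R=\max(1,N^{-1/d})$.*

*(a) We have $V\le C(\xi R)^s/\max(1,N)$, where $\xi$ has uniformly bounded moments of every order. Moreover $E\sum_{\rm near}\min(H_j,4)\le C$, and $E\sum_{\rm near}H_j\le C$ if $N\ge1$.*

*(b) Let $N\le1$, $\alpha,\beta\in[0,1]$ and $\alpha<2d^2/(s-2)$. For $t\ge2$,*

$$E\sum_{\rm near}1(H_j>t^2)\preceq N^{-\beta}t^{-1-\alpha-2d(1+\beta)/(s-2)}.$$

*The logarithmic factor can be replaced by a constant in each of three cases: $\alpha=0$; $n(hLR)^{s-2}\le1$; or $d=1$ and $n(hLR)^s\le1$.*

*Proof.* When treating index $j$, enlarge $\mathcal B$ by requiring its defining inequality only for the deletion of $i$ and $j$. This event is independent of $X_j$. For a sufficiently small $c$, let $\xi$ be the least $y\ge1$ such that, for all affine $\phi$,

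$$\sum_{l\ne j}w_l\phi(z_l)^2\ge c\max(1,N)(yR)^{-s}\{\phi(0)^2+(yR)^2\|\nabla\phi\|^2\}.\tag{S14}$$

We claim that $\operatorname{pr}(\xi>y)\le C\exp(-cy^d)$. If $yR\le c/(hL)$, take $d+1$ small balls about the vertices of a fixed simplex, away from the origin, and dilate them by $yR$. Except with the stated probability, each contains at least $c\max(1,N)$ of the $z_l$, which implies (S14). For larger $y$, (S14) follows from (S12), because $N\le nh^d$.

Thus $V\le V'\le C(\xi R)^s/\max(1,N)$. Now use $H_j\le w_jV'$ and integrate over $z_j$, which is independent of $V'$ and has density at most $2N/n$ on the near ball. This proves (a).

For (b), let $\Lambda$ be the minimum of $\sum_{l\ne j}w_l\phi(z_l)^2$ over affine $\phi$ with $\|\nabla\phi\|=1$. Then $\Lambda\ge c(\xi R)^{2-s}$. Let $\gamma$ be the smallest eigenvalue of $G'$, with unit eigenvector $u$, and put $\chi=(\gamma/\Lambda)^{1/2}$.

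Divide space into the unit ball, labelled $r=1$, and the shells $r/2<\|z\|\le r$ for $r=2,4,\dots$. Suppose that $z_j$ lies in region $r$ and $H_j>t^2$. By (S11), $|\psi'(z_j)|\le1/t\le1/2$. Hence $\|\nabla\psi'\|\ge1/(2r)$ and $V'\le4r^2/\Lambda$. The other two terms in (S11) now give

$$rt^{2/(s-2)}\le C\xi R,\qquad |u^Tz_j|\le2r\chi/t .\tag{S15}$$

On the ray with unit direction $\vartheta$, the condition $|\psi'|\le1/t$ confines $\log\|z\|$ to an interval of length at most $3/t$. The possible values of $z_j$ therefore have volume at most

$$\frac{3r^d}{t}\int\min\Big(1,\frac{2\chi}{t|u^T\vartheta|}\Big)^dd\vartheta\le\frac{Cr^d}{t}\min(1,\chi/t)\le Cr^d\chi^\alpha t^{-1-\alpha}.$$

For $d=1$ the integral is a sum over two directions. The sum of $Nr^d$ over the values of $r$ allowed by (S15) is at most

$$C\xi^dt^{-2d/(s-2)}\,1\{t^{2/(s-2)}\le C\xi R\}\le C\xi^{2d}N^{-\beta}t^{-2d(1+\beta)/(s-2)}.$$

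It remains to bound $E(\xi^{2d}\chi^\alpha)$.

Order the near points other than $i$ and $j$ by distance, and put $\omega=\max_{k\ge d}k/(N\|z_{(k)}\|^d)$, with $\omega=0$ if there are fewer than $d$. For large $y$,

$$\operatorname{pr}(\omega>y)\le\sum_{k\ge d}(Ck/y)^k/k!\le Cy^{-d}.$$

Evaluate $G'$ on a unit vector orthogonal to the $d-1$ nearest points. Since $s-2>d$,

$$\gamma\le C\sum_{k\ge d}(\omega N/k)^{(s-2)/d}+F\le C\omega^{(s-2)/d}R^{2-s}+F,$$

where $F=\sum_{{\rm far},\,l\ne j}w_l\|z_l\|^2\le Cn(hL)^{s-2}$. Therefore

$$\chi^2\le C\omega^{(s-2)/d}\xi^{s-2}+F/\Lambda .$$

The first term makes a bounded contribution to $E(\xi^{2d}\chi^\alpha)$, by Hölder's inequality and $\alpha(s-2)/(2d)<d$. By (S12), $F/\Lambda\preceq1$. This proves the bound in (b).

If $\alpha=0$, then $\chi$ plays no role. If $n(hLR)^{s-2}\le1$, then $F/\Lambda\le C\xi^{s-2}$. If $d=1$, let $\phi(z)=z+\phi(0)$ attain $\Lambda$. Since $\phi(0)^2\le V'\Lambda$,

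$$F\le2\Lambda+2V'\Lambda\sum_{\rm far}w_l\le C\Lambda\{1+\xi^sn(hLR)^s\}.$$

This proves the last assertion. □

**LEMMA C.** *Let $S(h)=\sum_{i\in\mathcal E}\sum_jH_{ij}$.*

*(a) If $s<2(d+1)^2$, then $S(h)\preceq U$ and $|e_{\mathcal E}^Tv_{\mathcal E}|\le n^{-c}U$, uniformly on $\mathcal H_n$.*

*(b) If $d+4<s<2(d+1)^2$ and $h=h_{\bar K}$, then $\|v_{\mathcal E}\|^2=o_p(L^{d/2}h^{-d})$.*

*(c) If $2(d+1)^2<s\le\infty$, then $S(h_s)\le n^\epsilon B_n$ for every $\epsilon>0$.*

*Proof.* (a) Since $2d^2+4d>s-2$, we can choose an admissible $\alpha$ and $\beta<1$ with

$$\alpha+2d(1+\beta)/(s-2)>1.\tag{S16}$$

Integrating Lemma B(b) gives $E\sum_{\rm near}H_j\preceq N^{-\beta}$ when $N\le1$. With Lemma B(a), (S7) and (S13), this bounds the restricted expectation of $S(h)$ by $L^CU$.

When $h$ changes by a factor of at most two, each $w_j$, and hence each $H_j$, changes by a bounded factor. So does the density level defining the edge. Markov's inequality on $O(L)$ dyadic ranges gives the uniform bound on $S$.

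By (S3) and $W_{ii}=0$,

$$|e_{\mathcal E}^Tv_{\mathcal E}|\le L^2\|b_{\mathcal E}\|+\|W_{\mathcal E}\|_F\Big\{L^4+\sigma^2\Big(\sum_{\mathcal E}\eta_i\Big)^{1/2}\Big\}.$$

Now apply (S8) and (S10), noting that $U\ge n^c$.

(b) Here $nh^s\le n^{-c}$ and $N_0\le2L^3$. We first bound $\|W_{\mathcal E}\|_F^2$. Far entries are negligible by (S13). For a large constant $A$, split the rows into three groups.

Rows with $1\le N_i<N_0$ have $E\sum_jW_j^2\le CE(V)\le C/N_i$. Their total expected contribution is $O(h^{-d}L^{d/2-1}\log L)$.

For rows with $L^{-A}\le N_i<1$, Lemma B(b) holds without logarithmic loss. If $s>d+6$ its second special case applies, and if $d=1$ its third applies. Otherwise $d\ge2$ and $s-2\le d+4<4d$, so (S16) permits $\alpha=0$. By (S7), these rows contribute $O_p(h^{-d}L^{d/2-1})$.

Rows with $N_i<L^{-A}$ contribute $O_p(h^{-d}L^{C-A(1-\beta)})$, where $C$ does not depend on $A$. Taking $A$ large gives $\|W_{\mathcal E}\|_F^2=o_p(L^{d/2}h^{-d})$. Near columns have $\eta_j\le C$, so (S4), (S13) and Markov's inequality give the same bound for $\|W_{\mathcal E}e\|^2$.

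For the bias, split $\sum_jW_jq_j$ at distance $n^{-\epsilon}$ from $x$. By (S5) and (S10),

$$b_i^2\le n^{o(1)}\Big(n^{-4\epsilon}\sum_jH_{ij}+n^{s\epsilon}nh^sV_i\Big).$$

Lemma B(a) and (S13) give

$$nh^sV_i\preceq\min\{1,nh^s(\xi R)^s\}\le(nh^s)^{d/s}\xi^d\max(1,N_i^{-1}).$$

Summing over edge points in $\|x\|\le2L^{1/2}$ and taking expectations gives at most $L^C(nh^s)^{d/s}h^{-d}$. Hence $\|b_{\mathcal E}\|^2=o_p(h^{-d})$ for small $\epsilon$.

(c) Let $h=h_s$, so that $U\le CB_n$. First suppose $s<\infty$. By Lemma B(a) and (S13), the far terms, the rows with $N_i\ge1$ and the terms $H_{ij}\le4$ contribute at most $L^CU$.

For the remaining terms, take $\beta=1$ and $\alpha$ close to $2d^2/(s-2)<1$ in Lemma B(b). Integration over $\|x\|\le2L^{1/2}$ gives $E\sum H_{ij}^q\preceq h^{-d}$ for any fixed $0<q<(1+\tau)/2$. As $q<1$,

$$\sum H_{ij}\le\Big(\sum H_{ij}^q\Big)^{1/q}\preceq h^{-d/q}.$$

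Letting $q$ approach $(1+\tau)/2$ proves the claim.

Now let $s=\infty$. For an edge point $x$, choose $r$ so that the ball $B(x,r)$ has probability $L^3/n$. Then $ch\le r\le3L^{1/2}$. This ball contains a ball of radius $\min(r,1/L)$ on which $f$ is comparable to its supremum over $B(x,r)$. Hence $B^*=B(x,r+hL)$ satisfies $n\operatorname{vol}(B^*)\sup_{B^*}f\preceq1$.

By (S1), $B(x,r)$ contains $d+1$ other design points. Using their barycentric coordinates in (S6) gives $H_j\le w_jV\le n^Ce^{-L^2}$ for $X_j\notin B^*$. Inside $B^*$ there are at most $L^C$ points. By (S11), $H_j>t^2$ requires $|\psi'(z_j)|<1/t$. For $t\ge2$ this restricts $X_j$ to a fraction $C/t$ of the volume of $B^*$. Thus $E\sum H_{ij}^q\preceq h^{-d}$ for $q<1/2$, and we conclude as before. □

**LEMMA D.** *If $2(d+1)^2<s\le\infty$, then for every $\epsilon'>0$,*

$$\sum_{i\in\mathcal E}(e_i-v_i)^2\ge n^{-\epsilon'}h^{-d_s}\qquad(h\in\mathcal H_n,\ h\le h_s).$$

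*Proof.* Fix a small $\epsilon>0$. Let $r\in[n^{-1/(d+2)},h_s]$ be a fixed power of $n$, and put

$$t=r^{-d_s/2}n^{-(d+1)^2\epsilon},\qquad R=n^\epsilon t^{2/(s-2)}.$$

Then $t\ge n^c$ and $rR\le n^{-c}$. The shell where $1\le n(rR)^df\le2$ contains at least $L^{-C}(rR)^{-d}$ disjoint balls of radius $2rR$.

Call such a ball *special* if it contains exactly $d+2$ design points, $x$ and $x+ry_0,\dots,x+ry_d$, arranged as follows:

- $x$ is within $rR$ of the centre;
- $y_1,\dots,y_d$ lie in small fixed balls about the coordinate unit vectors;
- $y_0$ is within a small fixed distance of their barycentre, and at distance between $1/t$ and $2/t$ from their affine hull.

Each ball is special with probability of order $R^{-d(d+1)}/t$. The expected number of special balls is therefore at least

$$L^{-C}r^{-d}R^{-d(d+2)}/t\ge L^{-C}n^\epsilon.$$

Every ball has probability $O(1/n)$. By the multinomial formula, two balls are both special with probability $1+o(1)$ times the product of their probabilities. Chebyshev's inequality shows that a special ball exists.

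Choose one using only the design. Write $x=X_i$, and let $T$ index its other $d+1$ points. For all $h\le r$ we have $i\in\mathcal E$. The barycentric coordinates $\lambda(y)$ relative to $y_0,\dots,y_d$ satisfy $\|\lambda(0)\|\asymp t$ and $\|\lambda(y)\|\le Ct(1+\|y\|)$. By (S6), $V\le Ct^2/\min_Tw_l$.

For $s<\infty$, (S5) and (S1) give, uniformly in $h\le r$,

$$\Big(\sum_{j\notin T}|W_j|\frac{\|X_j-x\|}{r}\Big)^2\le Ct^2\sum_{\|X_j-x\|\ge rR}\Big(\frac r{\|X_j-x\|}\Big)^{s-2}\preceq t^2R^{2-s}+t^2nr^{s-2}.\tag{S17}$$

The first term equals $n^{-\epsilon(s-2)}$. The second is at most $r^{s-6-2d_s}$, because $n\le r^{-d_s-4}$. This exponent is positive. For $d\ge2$ we have $s-6>4d\ge2d_s$, and for $d=1$ it equals $(s-8)(s+2)/(s+4)$.

Thus the left side of (S17) is at most $n^{-c}$. The same holds for $s=\infty$, since then $w_j/\min_Tw_l\le n^Ce^{-cR^2}$ outside $T$.

The weights reproduce affine functions, so

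$$(W_j)_{j\in T}=\lambda(0)-\sum_{j\notin T}W_j\lambda\{(X_j-x)/r\}=\lambda(0)+O(tn^{-c}).$$

On $T$ we have $|q_j|\le n^{o(1)}r^2$. Hence $v_i=\lambda(0)^Te_T+O(tn^{-c})$, uniformly in $h\le r$.

The points of $T$ are separated by at least $cr$ if $d\ge2$, and by at least $r/t\ge r^2$ if $d=1$. Both distances are of larger order than $n^{-1/d}$, so the correlations within $T$ tend to zero. Thus $\lambda(0)^Te_T$ is conditionally Gaussian with standard deviation at least $ct$, and its absolute value exceeds $2t/L$ with probability tending to one.

Consequently $(e_i-v_i)^2\ge t^2/L^2$ for all $h\le r$. Finitely many choices of $r$ ensure that each $h\le h_s$ in $\mathcal H_n$ has one with $h\le r\le n^\epsilon h$. Taking $\epsilon$ small proves the lemma. □

*Proof of Theorem 2.* For (i), we have $U\le CA_{\bar K}(h)$. Lemmas A and C(a) give, uniformly,

$$Q(h)=\{1+o_p(1)\}A_{\bar K}(h)+\|v_{\mathcal E}\|^2.$$

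The last term is nonnegative, and it is negligible at $h_{\bar K}$ by Lemma C(b).

For (ii), first let $s>2(d+1)^2$. By Lemma A and (S8),

$$Q(h)=\{1+o_p(1)\}A_{\bar K}(h)+\sum_{\mathcal E}(e_i-v_i)^2+O(L^CU).$$

We have $nh_s^4=B_n$, so the upper bound at $h_s$ follows from (S10) and Lemma C(c). If $h\ge n^\delta h_s$, then $U\le n^{1-c}h^4$, and so $Q(h)\ge cnh^4\ge cn^{4\delta}B_n$. If $h\le n^{-\delta}h_s$, then $U\le n^{-c}h^{-d_s}$, because $d_s>d$. Lemma D with small $\epsilon'$ then gives $Q(h)\ge n^cB_n$.

Finally let $s<d+4$. Lemmas A and C(a) and (S10) give

$$Q(h)=\|v\|^2+O(n^{-c}U)+O_p(h^{-d}),\qquad \|v\|^2\le n^{o(1)}U .\tag{S18}$$

At $h_s$ we have $U=2B_n$, which proves the upper bound. If $h\le n^{-\delta}h_s$, then $U\le2h^{-d}$ and $\|b_{\mathcal I}\|^2=o(h^{-d})$. Lemma A then gives $Q(h)\ge cL^{d/2}h^{-d}\ge n^{d\delta}B_n$.

Suppose that $h\ge n^\delta h_s$. For small $\epsilon>0$, consider the points $x=X_i$ in the cone of Assumption 5 with $n^{-\epsilon}\le N_i/(nh^s)\le2n^{-\epsilon}$. They have $\|x\|\asymp L^{1/2}$, and by (S1) there are at least $L^{-C}n^{1-\epsilon}h^{s-d}$ of them.

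At such a point, split $\sum_jw_jY_j^2$ into three parts. The observations with $\|X_j\|\le\|x\|/2$ contribute $O_p(nh^s\|x\|^{-s})$, since $\sum_jY_j^2=O_p(n)$. The near observations contribute at most $n^{o(1)}N_i$. The remaining observations number at most $n^{1-c}$, and each contributes at most $n^{o(1)}h^s$. The last two parts are negligible compared with $nh^s\|x\|^{-s}$.

By (S12), $V\le C\|x\|^{s+2}/(nh^s)$. Hence (S5) gives $|\hat m_{\bar K,h}(x)|=O_p(\|x\|)$ uniformly. Assumption 5 now implies $|v_i|\ge1$ at all these points. For sufficiently small $\epsilon$, (S18) yields

$$Q(h)\ge n^{1-2\epsilon}h^{s-d}\ge n^{\delta(s-d)-2\epsilon}B_n ,$$

which completes the proof. □
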